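\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Non-local systems with interconnected bilateral obstacles:\\ a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamad\`ene and Zhao proved that the min-max and max-min systems of a zero-sum switching game with jumps each have a unique continuous viscosity solution of polynomial growth, which is the limit of a penalization scheme. We give a short proof under the same assumptions: Lipschitz coefficients, bounded jumps, monotone couplings, continuous non-negative switching costs with no free loop, and compatible terminal data. A finite-dimensional lemma lets us compare subsolutions of one system with supersolutions of the other, so that both penalties are removed in a single passage to the limit. Neither reflected backward SDEs nor Perron's method is needed. The proof also shows that the two solutions coincide.
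\end{abstract}

\section{Introduction}

In a zero-sum switching game, each player selects a mode from a finite set and pays for every change of mode. The Isaacs equations of such a game form a system in which each unknown has a lower and an upper obstacle, both built from the other unknowns. Ishii and Koike \cite{IK} studied elliptic systems of this kind, and Hu and Tang \cite{HT} the related backward stochastic differential equations (BSDEs). For diffusions, Djehiche, Hamad\`ene and Morlais \cite{DHM} solved the parabolic min-max and max-min systems and left open whether the solutions agree. Equality was proved in \cite{DHMZ} under extra conditions, which include $C^{1,2}$ regularity and a strict triangle inequality for the costs of one player.

For models with jumps, systems with one obstacle are treated in \cite{HZ1,LOO,HMN}, among others, and systems with two obstacles by Hamad\`ene and Zhao \cite{HZ}. The latter read as follows. The unknown is $v=(v^a)_{a\in\Gamma}$, where $\Gamma=A^1\times A^2$ is the finite set of pairs of modes, and it depends on $z=(t,x)\in[0,T]\times\R^N$. The min-max and max-min systems are, respectively,
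\begin{align}
\min\big\{v^a-L^av,\ \max\{v^a-U^av,\ F^a[v^a](z,v)\}\big\}&=0, & v^a(T,\cdot)&=h^a,\label{minmax}\\
\max\big\{v^a-U^av,\ \min\{v^a-L^av,\ F^a[v^a](z,v)\}\big\}&=0, & v^a(T,\cdot)&=h^a,\label{maxmin}
\end{align}
where, for $a=(i,j)\in\Gamma$ and $y\in\R^\Gamma$,
\begin{align*}
L^ay&=\max_{k\ne i}\big(y^{kj}-\underline g_{ik}(z)\big),\qquad U^ay=\min_{l\ne j}\big(y^{il}+\overline g_{jl}(z)\big),\\
F^a[\phi](z,y)&=-\partial_t\phi(z)-\cL\phi(z)-g^a\big(z,y,\sigma^\top D\phi(z),I_a\phi(z)\big),\\
\cL\phi&=b\cdot D\phi+\tfrac12\mathrm{Tr}(\sigma\sigma^\top D^2\phi)+\int_E\big(\phi(t,x+\beta(x,e))-\phi(t,x)-D\phi\cdot\beta(x,e)\big)\nu(de),\\
I_a\phi&=\int_E\big(\phi(t,x+\beta(x,e))-\phi(t,x)\big)\gamma^a(x,e)\,\nu(de).
\end{align*}

The main result of \cite{HZ}, Theorem 4.1 there, says that under assumptions (A0)--(A4) below, \eqref{minmax} has a unique continuous viscosity solution of polynomial growth, and that this solution is the limit of a decreasing penalization scheme. Their Theorem 4.2 is the counterpart for \eqref{maxmin}. Their proof penalizes both obstacles and removes the penalties one at a time. It uses a comparison theorem for multidimensional BSDEs with jumps, a monotonic limit theorem, the theory of systems with one obstacle, doubly reflected BSDEs, and Perron's method.

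We prove both theorems, under the same assumptions, without these tools. Let the two penalty parameters tend to infinity together. The upper limit of the penalized solutions is then a subsolution of \eqref{minmax}, and by symmetry the lower limit is a supersolution of \eqref{maxmin}. These are different systems, so the known comparison principle does not apply. Our main observation, Lemma \ref{finite}, is that comparison holds across the two systems, because the costs of each player do not depend on the mode of the other. Hence the two limits agree. Existence, continuity and convergence follow at once, and so does the equality of the solutions of \eqref{minmax} and \eqref{maxmin}. To our knowledge this equality is new for merely continuous costs, even without jumps.

The other ideas are known. The doubly penalized system comes from \cite{DHM,HZ}, and the device of following active obstacles around a loop from \cite{IK,DHM}. Upper and lower limits are used as in Barles and Perthame \cite{BP}. Lemma \ref{doubling} is a form of the non-local Jensen--Ishii lemma \cite{CIL,JK,BI}, expressed through test functions as in \cite{DFKN}; we prove the version we need. We quote two results, neither of which involves obstacles: Alexandrov's theorem, and the Feynman--Kac formula of Barles, Buckdahn and Pardoux \cite{BBP}, which supplies the penalized solutions here as it does in \cite{HZ}.

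Section 2 contains the assumptions and definitions. Section 3 proves the comparison principle. Section 4 passes to the limit in the penalized system and ends with the main result, Theorem \ref{main}. The Appendix proves Lemma \ref{doubling}.

\section{Preliminaries}

Let $Q=(0,T)\times\R^N$. Let $\nu$ be a measure on $E=\R^\ell\setminus\{0\}$ with $\int_E\langle e\rangle^2\nu(de)<\infty$, where $\langle e\rangle=1\wedge|e|$. We write $D$ for the gradient in $x$, and $\Pi_g$ for the class of functions of polynomial growth in $x$, uniformly in $t$. Inequalities, maxima and minima of vectors are componentwise. The following assumptions are those of \cite{HZ} and hold throughout.

\begin{description}
\item[(A0)] The coefficients $b(t,x)\in\R^N$ and $\sigma(t,x)\in\R^{N\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$. The functions $\beta(x,e)\in\R^N$ and $\gamma^a(x,e)\ge0$ are measurable, bounded by $K\langle e\rangle$, and Lipschitz in $x$ with constant $K\langle e\rangle$, for some constant $K$.
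\item[(A1)] Each $g^a(z,y,p,q)$ is continuous in $z$ uniformly in $(y,p,q)\in\R^\Gamma\times\R^d\times\R$, Lipschitz in $(y,p,q)$ with a constant $C_g$, and non-decreasing in $q$. Moreover $g^a(\cdot,0,0,0)\in\Pi_g$.
\item[(A2)] Each $g^a$ is non-decreasing in $y^c$ for every $c\ne a$.
\item[(A3)] The costs $\underline g_{ik},\overline g_{jl}$ are non-negative, continuous and in $\Pi_g$. A \emph{move} is a step $(i,j)\to(k,j)$ with $k\ne i$, whose \emph{price} is $-\underline g_{ik}$, or a step $(i,j)\to(i,l)$ with $l\ne j$, whose price is $\overline g_{jl}$. At every $z$, the prices along any simple loop of moves have a non-zero sum.
\item[(A4)] The function $h$ is continuous, belongs to $\Pi_g$, and satisfies $Lh\le h\le Uh$ at $t=T$.
\end{description}

We allow either obstacle, or both, to be \emph{deleted}: we put $L\equiv-\infty$ or $U\equiv+\infty$ and discard the corresponding moves. All statements and proofs below cover these cases.

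For $\phi\in C^{1,2}$, the integrands in $\cL\phi$ and $I_a\phi$ are $O(\langle e\rangle^2)$ locally uniformly in $z$. So $\cL\phi$, $I_a\phi$ and $F^a[\phi]$ are continuous.

\begin{defi}\label{def}
An upper semicontinuous (usc) function $u:[0,T]\times\R^N\to\R^\Gamma$ in $\Pi_g$ is a \emph{subsolution} of \eqref{minmax} if $u(T,\cdot)\le h$ and
\[
\min\big\{u^a-L^au,\ \max\{u^a-U^au,\ F^a[\phi](z,u)\}\big\}\le0\quad\text{at }z
\]
whenever $a\in\Gamma$, $\phi\in C^{1,2}([0,T]\times\R^N)$ and $u^a-\phi$ has a global maximum at $z\in Q$. \emph{Supersolutions} are lower semicontinuous (lsc) and are defined with minima and the reverse inequalities. A function $v\in\Pi_g$ is a \emph{viscosity solution} if its usc envelope $v^*$ is a subsolution and its lsc envelope $v_*$ is a supersolution, the envelopes being taken from $\{t<T\}$. The definitions for \eqref{maxmin} are analogous.
\end{defi}

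This is the definition of \cite{HZ}. It does not constrain the values of a discontinuous solution at $t=0$ or $t=T$. Uniqueness therefore means equality on $Q$, and hence everywhere for continuous solutions.

\begin{rem}\label{rem}
(a) \emph{The two systems.} For real $A,B,F$ we have
\begin{equation}\label{order}
\min\{A,\max\{B,F\}\}\le\max\{B,\min\{A,F\}\},\quad\text{with equality if }B\le A.
\end{equation}
So a subsolution of either system is a subsolution of \eqref{minmax}, and a supersolution of either system is a supersolution of \eqref{maxmin}. At a test point these two properties read
\begin{align}
u^a>L^au\ &\Longrightarrow\ u^a\le U^au\ \text{ and }\ F^a[\phi](z,u)\le0,\label{sub}\\
w^a<U^aw\ &\Longrightarrow\ w^a\ge L^aw\ \text{ and }\ F^a[\phi](z,w)\ge0.\label{super}
\end{align}

(b) \emph{Symmetry.} Exchange the players and replace $v$, $h$, $g^a$ by $-v$, $-h$, $-g^a(z,-y,-p,-q)$. This preserves the assumptions and exchanges \eqref{sub} with \eqref{super}.

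(c) \emph{Localization.} To test a subsolution at $z=(t,x)\in Q$, it suffices that $\phi$ be $C^{1,2}$ on a neighbourhood $\cN$ of $\{t\}\times\overline B(x,K)$ and that $z$ maximize $u^a-\phi$ over $\cN$. Indeed, add a constant so that $\phi(z)=u^a(z)$, and use a cut-off function to glue $\phi$ to a polynomial majorant of $u^a$. This does not change $F^a[\phi](z,\cdot)$. The same holds for supersolutions.
\end{rem}

Finally, let $\rho(x)=(1+|x|^2)^s$ with $s\ge1$. For $|\xi|\le K$ and $j=1,2$ we have $|D^j\rho(x+\xi)|\le C\rho(x)(1+|x|)^{-j}$. Since $b$ and $\sigma$ grow at most linearly, Taylor's formula gives $\lambda=\lambda(s)\ge1$ such that
\begin{equation}\label{weight}
|\cL\rho|+C_g\big(|\Gamma|\rho+|\sigma^\top D\rho|+|I_a\rho|\big)\le(\lambda-1)\rho,\qquad a\in\Gamma.
\end{equation}

\section{Comparison across the two systems and uniqueness}

We start with the obstacles alone, at a fixed point $z$.

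\begin{lem}\label{finite}
Let $u,w\in\R^\Gamma$ satisfy
\begin{equation}\label{constraints}
u\le Lu\vee Uu,\qquad w\ge Lw\wedge Uw.
\end{equation}
Then $u-w$ attains its maximum over $\Gamma$ at some $a$ with $u^a>L^au$ and $w^a<U^aw$. If moreover $u=w$, then $Lu\le u\le Uu$.
\end{lem}

\begin{proof}
Let $\hat u$ be the infimum of all vectors $y$ with $y\ge u\vee Ly$; large constant vectors are among them. Since $L$ is monotone, $\hat u$ is such a vector, and then so is $u\vee L\hat u$. Hence $\hat u=u\vee L\hat u$. With \eqref{constraints} this gives
\begin{equation}\label{free}
\hat u^a>L^a\hat u\ \Longrightarrow\ \hat u^a=u^a>L^au\ \Longrightarrow\ \hat u^a\le U^au\le U^a\hat u.
\end{equation}

Call a move $a\to c$ \emph{tight} if its price is $\hat u^a-\hat u^c$. Prices telescope along a loop of tight moves, so by (A3) there is no such loop. Thus every non-empty $S\subset\Gamma$ has a \emph{sink}, that is, an element from which no tight move leads into $S$.

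We claim that $\hat u\le U\hat u$. Fix $j\ne l$ and let $S=\{(i,j):i\in A^1,\ \hat u^{ij}-\hat u^{il}>\overline g_{jl}\}$. If $(i,j)\in S$, then \eqref{free} forces $\hat u^{ij}=\hat u^{kj}-\underline g_{ik}$ for some $k\ne i$. Since $\hat u^{il}\ge\hat u^{kl}-\underline g_{ik}$, we get $\hat u^{kj}-\hat u^{kl}\ge\hat u^{ij}-\hat u^{il}$, so $(k,j)\in S$. Thus $S$ has no sink and is empty, which proves the claim.

By symmetry there is a vector $\check w=w\wedge U\check w$ with $\check w\ge L\check w$. Now let $S$ be the set where $\hat u-\check w$ is maximal, and let $a=(i,j)$ be a sink of $S$.
\begin{itemize}
\item If $\hat u^a=L^a\hat u$, some move $a\to c=(k,j)$ has $\hat u^a-\hat u^c=-\underline g_{ik}\le\check w^a-\check w^c$.
\item If $\check w^a=U^a\check w$, some move $a\to c=(i,l)$ has $\hat u^a-\hat u^c\le\overline g_{jl}=\check w^a-\check w^c$.
\end{itemize}
In either case, maximality at $a$ turns the inequality into an equality. Then the move is tight and $c\in S$, which is impossible. By \eqref{free} and its mirror image, $\hat u^a=u^a>L^au$ and $\check w^a=w^a<U^aw$. For every $c\in\Gamma$,
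\[
u^c-w^c\le\hat u^c-\check w^c\le u^a-w^a.
\]
This proves the first assertion. If $u=w$, it gives $\hat u=\check w$. Since $\check w\le u\le\hat u$, we get $u=\hat u$, and the second assertion follows.
\end{proof}

The next lemma is the usual doubling of variables. It involves neither the obstacles nor the functions $g^a$, and is proved in the Appendix. The index $r$ takes the values $1,2$.

\begin{lem}\label{doubling}
Let $f_1,f_2:\R^{1+N}\to[-\infty,\infty)$ be usc and bounded above, and let $f_1+f_2$ attain a finite maximum at $z_0\in Q$. For any $a\in\Gamma$ and $\delta>0$ there are points $z_r\in Q$ and smooth functions $\phi_r$ such that $f_r-\phi_r$ has a global maximum at $z_r$, $|z_r-z_0|+|f_r(z_r)-f_r(z_0)|\le\delta$, and
\begin{equation}\label{three}
\sum_r(\partial_t+\cL)\phi_r(z_r)\le\delta,\qquad\Big|\sum_r\sigma^\top D\phi_r(z_r)\Big|\le\delta,\qquad\sum_rI_a\phi_r(z_r)\le\delta.
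\end{equation}
\end{lem}

\begin{thm}\label{comparison}
Assume (A0)--(A4). Let $u$ be a subsolution of \eqref{minmax} and $w$ a supersolution of \eqref{maxmin}. Then \eqref{constraints} holds at every point of $Q$, and $u\le w$ on $(0,T]\times\R^N$.
\end{thm}

\begin{proof}
\textbf{Step 1: the constraints.} Fix $a$ and $z_0\in Q$. Let $z_\eps$ maximize $u^a-|z-z_0|^2/\eps$ over a compact neighbourhood of $\{t_0\}\times\overline B(x_0,K)$. Then $z_\eps\to z_0$ as $\eps\to0$. For small $\eps$, \eqref{sub} and Remark \ref{rem}(c) give
\[
u^a(z_0)\le u^a(z_\eps)\le(L^au\vee U^au)(z_\eps).
\]
Since $L^au\vee U^au$ is usc, the first inequality of \eqref{constraints} holds at $z_0$. The second is symmetric.

\medskip\noindent\textbf{Step 2: comparison.} Choose $s$ so that $|u|+|w|=o(\rho)$ as $|x|\to\infty$, uniformly in $t$. Put $\chi=t^{-1}e^{-\lambda t}\rho(x)$, and suppose that
\[
\theta:=\max_{a}\sup_{(0,T]\times\R^N}\frac{u^a-w^a}{2\chi}>0.
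\]
The quotients are usc, are non-positive at $t=T$, and tend to $0$ as $t\to0$ or $|x|\to\infty$. So $\theta$ is attained at some $z_0\in Q$. By Step 1 and Lemma \ref{finite}, it is attained there by an index $a$ with $u^a>L^au$ and $w^a<U^aw$.

Apply Lemma \ref{doubling} to $f_1=u^a-\theta\chi$ and $f_2=-w^a-\theta\chi$, extended by $-\infty$ for $t\notin(0,T]$, and put $\Psi_r=\theta\chi+\phi_r$. As $\delta\to0$ we have $u^a(z_1)\to u^a(z_0)$ and $w^a(z_2)\to w^a(z_0)$. Since $L^au$ is usc and $U^aw$ is lsc, for small $\delta$ we still have $u^a>L^au$ at $z_1$ and $w^a<U^aw$ at $z_2$. By \eqref{sub} and \eqref{super},
\[
F^a[\Psi_1](z_1,u(z_1))\le0\le F^a[-\Psi_2](z_2,w(z_2)).
\]
Subtracting and using (A1) and (A2), we obtain
\begin{align*}
-\sum_r(\partial_t+\cL)\Psi_r(z_r)\le o(1)+C_g\Big(&|u^a(z_1)-w^a(z_2)|+\sum_{c\ne a}\big(u^c(z_1)-w^c(z_2)\big)^+\\
&+\Big|\sum_r\sigma^\top D\Psi_r(z_r)\Big|+\Big(\sum_rI_a\Psi_r(z_r)\Big)^+\Big).
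\end{align*}
Let $\delta\to0$. Each of the $|\Gamma|$ terms containing $u$ and $w$ has upper limit at most $2\theta\chi(z_0)$. Using \eqref{three}, dividing by $2\theta$ and applying \eqref{weight}, we find at $z_0$
\[
\lambda\chi\le-\partial_t\chi\le\cL\chi+C_g\big(|\Gamma|\chi+|\sigma^\top D\chi|+|I_a\chi|\big)\le(\lambda-1)\chi,
\]
a contradiction.
\end{proof}

\begin{cor}\label{unique}
If each of $v,\tilde v\in\Pi_g$ is a viscosity solution of \eqref{minmax} or of \eqref{maxmin}, then $v$ and $\tilde v$ are equal and continuous on $Q$.
\end{cor}

\begin{proof}
By Remark \ref{rem}(a) and Theorem \ref{comparison}, $v^*\le\tilde v_*\le\tilde v^*\le v_*$ on $Q$.
\end{proof}

\section{The approximating scheme and existence}

We use the following result for systems without obstacles \cite[Proposition 2.5 and Theorem 3.4]{BBP}.
\begin{quote}\itshape
Under (A0) and (A1), and for continuous $h\in\Pi_g$, the system $F^a[v^a](z,v)=0$, $v^a(T,\cdot)=h^a$, $a\in\Gamma$, has a continuous viscosity solution in $\Pi_g$.
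\end{quote}
The solution is $v(t,x)=Y^{t,x}_t$, where $Y^{t,x}$ solves the BSDE with data $(g,h)$ along the jump-diffusion with generator $\cL$ started at $(t,x)$. Dependence of $b$ and $\sigma$ on time makes no difference to the argument of \cite{BBP}, and the result is used in this same form in \cite{HZ}.

For $n,m\ge0$, the functions $g^a+n(L^ay-y^a)^+-m(y^a-U^ay)^+$ satisfy (A1) and (A2). Hence the penalized system
\begin{equation}\label{pen}
F^a[v^a](z,v)-n(L^av-v^a)^++m(v^a-U^av)^+=0,\qquad v^a(T,\cdot)=h^a,
\end{equation}
has a continuous solution $v_{n,m}\in\Pi_g$. Theorem \ref{comparison}, with both obstacles deleted, applies to \eqref{pen}. In particular $v_{n,m}$ is unique, and it is the family $(v^{ij,n,m})$ of \cite{HZ}.

\begin{propo}\label{bound}
The functions $v_{n,m}$ are non-decreasing in $n$ and non-increasing in $m$. There is a continuous $\psi\in\Pi_g$ such that $|v^a_{n,m}|\le\psi$ for all $a,n,m$.
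\end{propo}

\begin{proof}
The function $v_{n,m}$ remains a subsolution of \eqref{pen} when $n$ is increased or $m$ is decreased, so comparison gives the monotonicity. Next choose $s$ and $M$ with $|h^a|,|g^a(\cdot,0,0,0)|\le M\rho$, and put $\psi=Me^{\lambda(T-t)}\rho$. Since the costs are non-negative, both penalties vanish on the vector $(\psi,\dots,\psi)$. By \eqref{weight},
\[
F^a[\psi](z,(\psi,\dots,\psi))\ge\lambda\psi-(\lambda-1)\psi-M\rho\ge0.
\]
So this vector is a classical supersolution of \eqref{pen}. It is also a viscosity supersolution, because $\gamma^a\ge0$ and $g^a$ is non-decreasing in $q$. Comparison gives $v^a_{n,m}\le\psi$, and the lower bound is symmetric. All these inequalities extend to $t=0$ by continuity.
\end{proof}

On $[0,T]\times\R^N$ define, componentwise,
\[
u(z)=\limsup_{n,m\to\infty,\ z'\to z}v_{n,m}(z'),\qquad w(z)=\liminf_{n,m\to\infty,\ z'\to z}v_{n,m}(z').
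\]
Then $u$ is usc, $w$ is lsc, both belong to $\Pi_g$, and $w\le u$.

\begin{propo}\label{limits}
The function $u$ is a subsolution of \eqref{minmax}, and $w$ is a supersolution of \eqref{maxmin}.
\end{propo}

\begin{proof}
By symmetry it suffices to treat $u$.

\medskip\noindent\textbf{Step 1: the equation.} Let $u^a-\phi$ have a global maximum at $z_0\in Q$, with $u^a>L^au$ at $z_0$. We may assume that the maximum is strict, because adding $\kappa|z-z_0|^2$ to $\phi$ changes $F^a[\phi](z_0,\cdot)$ by $O(\kappa)$. Take a sequence of pairs $(n,m)$ along which the upper limit defining $u^a(z_0)$ is reached. Let $z_{n,m}$ maximize $v^a_{n,m}-\phi$ over a fixed compact neighbourhood of $\{t_0\}\times\overline B(x_0,K)$. Along a subsequence, $z_{n,m}\to\bar z$ and $v_{n,m}(z_{n,m})\to y\le u(\bar z)$, and
\[
(u^a-\phi)(z_0)\le y^a-\phi(\bar z)\le(u^a-\phi)(\bar z).
\]
Hence $\bar z=z_0$ and $y^a=u^a(z_0)>L^ay$. The first penalty in \eqref{pen} therefore vanishes at $z_{n,m}$ from some index on, which leaves
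\[
F^a[\phi](\cdot,v_{n,m})+m\big(v^a_{n,m}-U^av_{n,m}\big)^+\le0\quad\text{at }z_{n,m}.
\]
The first term converges and $m\to\infty$. So $F^a[\phi](z_0,y)\le0$ and $y^a\le U^ay$. By (A2) and the monotonicity of $U$, both inequalities remain true with $u(z_0)$ in place of $y$. This is \eqref{sub}.

\medskip\noindent\textbf{Step 2: the terminal condition.} Suppose that $u(z_0)\le h(x_0)$ fails at some $z_0=(T,x_0)$. Since $h\ge Lh$, Lemma \ref{finite} with the upper obstacle deleted applies to the vectors $u(z_0)$ and $h(x_0)$. It gives $a\in\Gamma$ and $\mu\in\R$ with
\[
u^a(z_0)>\mu>h^a(x_0)\vee L^au(z_0).
\]
By the definition of $u$, there is $\tau\in(0,T)$ such that $h^a\vee L^av_{n,m}<\mu$ on $V=[T-\tau,T]\times\overline B(x_0,\tau)$ for all large $n,m$. Put
\[
\cN=[0,T]\times\overline B(x_0,\tau+K+1),\qquad\phi=M_1|x-x_0|^2+M_2(T-t).
\]
Choose $M_1>0$, and then $M_2>0$, so large that $\psi-\phi\le\mu$ on $\cN\setminus V$, and that $F^a[\phi](z,y)>0$ whenever $z\in V$ and $\max_c|y^c|\le\psi(z)$.

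Since $\phi(z_0)=0$, there are arbitrarily large $n,m$ with $\max_{\cN}(v^a_{n,m}-\phi)>\mu$. A maximum point $z=(t,x)$ lies in $V$ and satisfies $v^a_{n,m}(z)>\mu$. Hence $t<T$ and the first penalty vanishes at $z$. Now \eqref{pen} gives $F^a[\phi](z,v_{n,m}(z))\le0$, a contradiction.
\end{proof}

The decreasing and increasing schemes of \cite{HZ} are
\[
\overline u_m=\lim_{n\to\infty}v_{n,m},\qquad\underline u_n=\lim_{m\to\infty}v_{n,m}.
\]
These limits exist by Proposition \ref{bound}. The following theorem contains Theorems 4.1 and 4.2 of \cite{HZ}.

\begin{thm}\label{main}
Assume (A0)--(A4).
\begin{enumerate}
\item[(i)] As $\min(n,m)\to\infty$, $v_{n,m}$ converges locally uniformly on $[0,T]\times\R^N$ to a continuous function $v\in\Pi_g$ with $Lv\le v\le Uv$. This function is the unique viscosity solution in $\Pi_g$ of \eqref{minmax}, and also of \eqref{maxmin}, in the sense of Corollary \ref{unique}.
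\item[(ii)] We have $\overline u_m\downarrow v$ and $\underline u_n\uparrow v$. The functions $\overline u_m$ and $\underline u_n$ are the unique continuous viscosity solutions $f\in\Pi_g$, with terminal value $h$, of the respective systems
\begin{align*}
\min\big\{f^a-L^af,\ F^a[f^a](z,f)+m(f^a-U^af)^+\big\}&=0,\\
\max\big\{f^a-U^af,\ F^a[f^a](z,f)-n(L^af-f^a)^+\big\}&=0.
\end{align*}
\item[(iii)] For every $m_0$, the supremum of the subsolutions of \eqref{minmax} that lie between $\lim_m\overline u_m$ and $\overline u_{m_0}$ equals $v$ on $(0,T]\times\R^N$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Proposition \ref{limits} and Theorem \ref{comparison} give $u=w$ for $t>0$. Equivalently, $v_{n,m}$ converges locally uniformly on $(0,T]\times\R^N$. To include $t=0$, extend the data to $[-1,T]$ by their values at $t=0$, and apply the same argument on that interval. The new penalized solutions restrict to the old ones, by Remark \ref{rem}(c) and uniqueness.

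Thus $v=u=w$ is continuous on $[0,T]\times\R^N$, and is both a subsolution of \eqref{minmax} and a supersolution of \eqref{maxmin}. By Theorem \ref{comparison}, the pair $(v,v)$ satisfies \eqref{constraints} on $Q$. Lemma \ref{finite} and continuity give $Lv\le v\le Uv$ everywhere. By the equality case of \eqref{order}, $v$ solves both systems. Uniqueness is Corollary \ref{unique}.

(ii) The iterated limits equal the joint limit, and monotonicity comes from Proposition \ref{bound}. For fixed $m$, apply (i) with the upper obstacle deleted and with $g^a-m(y^a-U^ay)^+$ in place of $g^a$, where $U^a$ is the original obstacle. The penalized system of this problem is again \eqref{pen}, so its solution is $\overline u_m$. The statement for $\underline u_n$ is symmetric.

(iii) By (i) and (ii), $v$ is one of these subsolutions. By Theorem \ref{comparison}, all of them are at most $v$ for $t>0$.
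\end{proof}

\begin{rem}
The condition $t>0$ in Theorem \ref{comparison} and in (iii) is not written in \cite{HZ}, but the definition used there and here requires it. No test is made at $t=0$, so the function equal to $v$ for $t>0$ and to $\overline u_{m_0}$ for $t=0$ is also a subsolution. The continuity of $v$ and the convergence of all three schemes hold on the whole of $[0,T]\times\R^N$.
\end{rem}

\section{Appendix: proof of Lemma \ref{doubling}}

We follow the sup-convolution argument of \cite[Appendix]{CIL}; see also \cite{BI,DFKN}. We use Alexandrov's theorem \cite[Theorem A.2]{CIL}: \emph{a real function on a Euclidean space that becomes convex after adding a quadratic form has a second-order Taylor expansion at almost every point.}

Subtract $f_r(z_0)+\kappa|z-z_0|^2$ from $f_r$, where $\kappa\in(0,1]$ is small and fixed. Adding this function back to $\phi_r$ changes the conclusions by $O(\kappa)$ only. We may thus assume that $f_r(z_0)=0$, that $f_1+f_2<0$ away from $z_0$, and that $f_r\le C-\kappa|z-z_0|^2$. Below, $\eps\to0$ and the constants $C$ do not depend on $\eps$.

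\medskip\noindent\textbf{Step 1: the points.} Given $\eps\in(0,1)$, choose $\eta\in(0,\eps]$ so that, for $|x-x_0|\le1$, $b$ and $\sigma$ change by at most $\eps^2$ when $t$ changes by at most $\eta$. Put $\|(t,x)\|^2=t^2/\eta^2+|x|^2/\eps^2$ and
\[
\hat f_r(\zeta_r)=\max_z\big\{f_r(z)-\|z-\zeta_r\|^2\big\},\qquad\Phi(\zeta)=\hat f_1(\zeta_1)+\hat f_2(\zeta_2)-\|\zeta_1-\zeta_2\|^2,
\]
where $\zeta=(\zeta_1,\zeta_2)$. Each $\hat f_r+\|\cdot\|^2$ is finite and convex, so $\Phi+\frac\Lambda2|\cdot|^2$ is convex for some $\Lambda=\Lambda(\eps)>0$. Also $\hat f_r\le C-\frac\kappa2|\cdot-z_0|^2$, so $\Phi(\zeta)-\pi\cdot\zeta$ attains its maximum for every $\pi\in\R^{2(1+N)}$.

We recall Jensen's argument. If $\zeta,\zeta'$ are maximum points for $\pi,\pi'$, then for all $\xi$
\[
-\Lambda|\xi|^2\le\Phi(\zeta+\xi)+\Phi(\zeta-\xi)-2\Phi(\zeta)\le(\pi'-\pi)\cdot(\zeta-\zeta'+\xi).
\]
Taking $\xi=(\pi-\pi')/(2\Lambda)$ gives $|\pi-\pi'|\le4\Lambda|\zeta-\zeta'|$. So $\pi$ is a Lipschitz function of the maximum point, and this function maps null sets to null sets. By Alexandrov's theorem we can therefore choose $|\pi|\le\eps$ and a maximum point $\zeta$ such that each $\hat f_r$ has a second-order expansion at $\zeta_r$. Let $z_r=(t_r,x_r)$ attain the maximum defining $\hat f_r(\zeta_r)$.

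Comparing $\zeta$ with $(z_0,z_0)$, where $\Phi\ge0$, shows that $\zeta$ stays bounded and that
\begin{equation}\label{close}
\|z_1-\zeta_1\|^2+\|\zeta_1-\zeta_2\|^2+\|\zeta_2-z_2\|^2\le f_1(z_1)+f_2(z_2)+C\eps.
\end{equation}
The four points are thus within $C\eps$ of each other. By semicontinuity $f_1+f_2\ge0$ at any cluster point, so they all tend to $z_0$. Then $\limsup f_r(z_r)\le0$, which forces $f_r(z_r)$ and the left side of \eqref{close} to tend to $0$. In particular $|x_1-x_2|=o(\eps)$ and, for small $\eps$, $|t_1-t_2|\le\eta$. Writing $b_r,\sigma_r,\beta_r,\gamma_r$ for the values of $b,\sigma,\beta,\gamma^a$ at $z_r$, we get
\begin{equation}\label{coeff}
|b_1-b_2|+|\sigma_1-\sigma_2|=o(\eps),\qquad|\beta_1-\beta_2|+|\gamma_1-\gamma_2|\le o(\eps)\langle e\rangle.
\end{equation}

\medskip\noindent\textbf{Step 2: the estimates.} Put $\phi_r(z)=\hat f_r(z-z_r+\zeta_r)$. Then $f_r-\phi_r\le\|z_r-\zeta_r\|^2$, with equality at $z_r$. The function $\phi_r$ is continuous and has a second-order expansion at $z_r$, so all terms of \eqref{three} make sense. Let
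\[
p_r=D\phi_r(z_r),\qquad R_r(\xi)=\phi_r(t_r,x_r+\xi)-\phi_r(z_r)-p_r\cdot\xi.
\]
The first-order condition at $\zeta$ gives $|\sum_r\partial_t\phi_r(z_r)|+|p_1+p_2|\le C\eps$ and $|p_r|\le C/\eps$. Together with the maximality of $\zeta$, it yields, for all $\xi_1,\xi_2\in\R^N$,
\begin{align}
|p_1\cdot\xi_1+p_2\cdot\xi_2|&\le C\eps|\xi_1|+C|\xi_1-\xi_2|/\eps,\label{first}\\
R_1(\xi_1)+R_2(\xi_2)&\le|\xi_1-\xi_2|^2/\eps^2.\label{second}
\end{align}
In \eqref{first}, take $\xi_r$ to be $b_r$, a column of $\sigma_r$, or $\int_E\gamma_r\beta_r\,d\nu$. By \eqref{coeff}, the first-order terms of each sum in \eqref{three} add up to $o(1)$. In \eqref{second}, take $\xi_r$ to be $\tau$ times a column of $\sigma_r$, divide by $\tau^2$ and let $\tau\to0$; then take $\xi_r=\beta_r$. This gives
\[
\sum_r\mathrm{Tr}\big(\sigma_r\sigma_r^\top D^2\phi_r(z_r)\big)\le o(1),\qquad\sum_rR_r(\beta_r)\le o(1)\langle e\rangle^2,
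\]
and the first two inequalities of \eqref{three} follow, with $o(1)$ in place of $\delta$.

For the third, note that $R_r(\xi)\le C|\xi|/\eps$. For $|\xi|\le\eps$ this follows from \eqref{second} with the other increment equal to $0$. For $|\xi|\ge\eps$ it follows from $\phi_r-\phi_r(z_r)\le C$ and $|p_r|\le C/\eps$. Hence
\[
\sum_rR_r(\beta_r)\gamma_r\le(\gamma_1\wedge\gamma_2)\sum_rR_r(\beta_r)+|\gamma_1-\gamma_2|\max_rR_r(\beta_r)\le o(1)\langle e\rangle^2.
\]
Integrating gives $\sum_rI_a\phi_r(z_r)\le o(1)$.

\medskip\noindent\textbf{Step 3: smoothing.} Write $\phi_r=P_r+|z-z_r|^2\omega_r$, where $P_r$ is the second-order Taylor polynomial at $z_r$, and $\omega_r$ is continuous with $\omega_r(z_r)=0$. Replace $\omega_r$ by a smooth function lying between $\omega_r$ and $\omega_r+\eps$. The new $\phi_r$ is smooth and exceeds the old one by an amount between $0$ and $\eps|z-z_r|^2$. So $f_r-\phi_r$ is still maximal at $z_r$, and the sums in \eqref{three} change by $O(\eps)$. Taking $\eps$ small completes the proof. \qed

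\end{document}
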